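# Vanishing of the dependent Lindeberg term and the law of the iterated logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dependent Lindeberg lemma of Bardet, Doukhan, Lang and Ragache measures dependence by a sum of covariances $T(k)$. We study stationary sequences for which this sum is identically zero. With standard normal marginals, this means that every partial sum $S_n$ is exactly $\mathcal N(0,n)$. We construct such a sequence with $\sup_n|S_n|/\sqrt n<\infty$ almost surely. More generally, for every $H\in(0,1)$, there is a self-similar process with stationary increments whose increments have exactly the laws of fractional Brownian increments and whose paths are $H$-Hölder on the whole line. Among $\theta$-weakly dependent sequences with $T\equiv0$, the growth of $S_n/\sqrt n$ can be arbitrarily slow. On the other hand, any polynomial decay of the coefficients $\lambda_r$ forces a triple logarithm, and $\lambda_r=O(1/r)$ restores the law of the iterated logarithm.

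## 1. Introduction

Let $(X_i)_{i\in\mathbb Z}$ be a centred stationary sequence and $S_n=X_1+\dots+X_n$. Bardet, Doukhan, Lang and Ragache (2008) compare the characteristic function of $S_k/\sqrt k$ with a Gaussian one. Their bound consists of a Lyapunov term, already present under independence, and of

$$T(k)=\sum_{j=1}^k\Big|\operatorname{Cov}\big(e^{\mathrm itS_{j-1}/\sqrt k},\,e^{\mathrm itX_j/\sqrt k}\big)\Big|,$$

where $\operatorname{Cov}(U,V)=\mathbb EUV-\mathbb EU\,\mathbb EV$. Dependence enters only through $T(k)$, which vanishes for independent variables. This suggests a converse question.

> If $T(k)=0$ for all $k$ and $t$, must the partial sums fluctuate as those of an independent sequence do?

For standard normal variables, the hypothesis says that every sum of consecutive terms has exactly the law it would have under independence. This gives the central limit theorem with no error, exact tail probabilities, and the upper half of the law of the iterated logarithm (L.I.L.). We show that the lower half can fail completely: with probability one, the standardized sums over *all* windows can be bounded by a single finite random constant. In continuous time, we obtain a process with $\mathcal N(0,|t-s|)$ increments whose paths are $1/2$-Hölder, with no logarithmic correction.

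The identity expressed by $T\equiv 0$ is known as sub-independence (see Hamedani, 2013). Moran (1967) gave a non-Poisson point process with Poisson counts in all intervals. The closest work to ours is that of Föllmer, Wu and Yor (2000), who construct, for each $k$, non-Brownian processes with the $k$-dimensional marginals of Brownian motion. For $k\ge2$ these have exactly Gaussian increments, but their paths cannot be $1/2$-Hölder (Remark 2). The martingales of Hamza and Klebaner (2007) and of Beiglböck *et al.* (2021) are built to match the marginals at single times, and the processes of Bayraktar, Das and Kim (2023) to match finitely many moments. To our knowledge, critical Hölder regularity has not been obtained before together with exactly Brownian increment laws.

The difficulty lies in exactness. Weierstrass series with random phases are $H$-Hölder and approximate fractional Brownian motion (Berry and Lewis, 1980; Pipiras and Taqqu, 2000), but their Hölder constants diverge along the approximation. Instead of taking a limit, we take a mixture of finite-dimensional approximations. The error of each one is inserted as a random scalar factor into its two neighbours, so that the marginal laws telescope. A comparison between projections of Euclidean balls shows that the mixing measures are nonnegative.

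Section 2 gives this construction. Section 3 turns it into a weakly dependent sequence in the sense of Doukhan and Louhichi (1999). Section 4 deals with the growth of partial sums, and the remaining proofs are collected in Section 5.

## 2. Sequences with a vanishing Lindeberg term

By induction on $j$, the condition $T(k)=0$ for all $k$ and $t$ is equivalent to $\mathbb Ee^{\mathrm itS_j}=(\mathbb Ee^{\mathrm itX_0})^j$ for all $j$ and $t$. For standard normal marginals it takes the following form.

**Assumption G.** The sequence $(X_i)_{i\in\mathbb Z}$ is strictly stationary, and $S_n\sim\mathcal N(0,n)$ for every $n\ge1$.

Under this assumption the $X_i$ are uncorrelated.

A process $(V(t))_{t\in\mathbb R}$ with $V(0)=0$ is called $H$-sssi if $V(s+\cdot)-V(s)$ and $a^{-H}V(a\,\cdot)$ have the law of $V$ for all $s\in\mathbb R$ and $a>0$. We fix $H\in(0,1)$ and put $\alpha=H\wedge(1-H)$.

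Two lemmata are needed. The first provides a random version of the quasi-helices of Kahane (1981), with coordinates reused cyclically as in Assouad (1983). What matters here is that the squared distortion is of smaller order than the inverse of the dimension.

**Lemma 1 (Random quasi-helices).** *For every large enough even $d$, there is an $\mathbb R^d$-valued $H$-sssi process $V_d$ such that:*

*(a) every path satisfies $\frac12|t-s|^{2H}\le\|V_d(t)-V_d(s)\|^2\le2|t-s|^{2H}$ for all $s,t$;*

*(b) the variable $L=\log\|V_d(1)\|^2$ satisfies $\mathbb EL=0$ and $\mathbb E\exp(d^{1+\alpha/2}L^2)\le2$.*

For integers $B>d\ge1$, let $\xi_{B,d}$ be the vector of the first $d$ coordinates of a uniform point in the ball of radius $\sqrt B$ in $\mathbb R^B$. Its law is rotation invariant, and $\xi_{B,1}$ converges in law to $\mathcal N(0,1)$ as $B\to\infty$. We write $\mathcal L(\cdot)$ for a law. Distinct random variables inside $\mathcal L(\cdot)$ are always taken independent.

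Diaconis and Freedman (1987) compare such projections with Gaussian laws. We need a comparison that tolerates a random radius.

**Lemma 2 (Domination).** *Let $B\ge32\vee4d$. Let $L,L'$ be random variables with $|L|,|L'|\le\log2$ and $\mathbb EL'=0$. Then, as measures on $\mathbb R^d$,*

$$\mathcal L\big(e^{L/2}\xi_{B,d}\big)\le e^{\eta}\,\mathcal L\big(e^{L'/2}\xi_{16B,d}\big),\qquad \eta=\frac{2d}B+\log\mathbb Ee^{5BL^2}+2B\,\mathbb EL'^2 .$$

Together they give the main result.

**Theorem 1 (Gaussian increments with Hölder paths).** *For every $H\in(0,1)$, there are a real $H$-sssi process $Z$ and a finite random variable $R$ such that*

$$Z(t)-Z(s)\sim\mathcal N\big(0,|t-s|^{2H}\big)\quad\text{for all }s,t\in\mathbb R,$$

*and every path satisfies*

$$|Z(t)-Z(s)|\le R\,|t-s|^H\quad\text{for all }s,t\in\mathbb R .$$

*Proof of Theorem 1.* Choose $\tau$ with $(1+\alpha/2)^{-1}<\tau<1$, and set $B_n=16^n$ and $d_n=2\lceil B_n^\tau\rceil$. Both $d_{n+1}/B_n$ and $B_nd_n^{-1-\alpha/2}$ tend to zero geometrically. Fix $n_0$ such that, for $n\ge n_0$, Lemma 1 applies in dimension $d_n$ and

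$$B_n\ge32\vee4d_{n+1},\qquad 5B_n\le d_n^{1+\alpha/2}.$$

Take the processes $V_{d_n}$ independent, and put $L_n=\log\|V_{d_n}(1)\|^2$. By Lemma 1(a), $|L_n|\le\log 2$. By Lemma 1(b) and Jensen's inequality,

$$\log\mathbb Ee^{5B_nL_n^2}\le5B_nd_n^{-1-\alpha/2},\qquad \mathbb EL_n^2\le d_n^{-1-\alpha/2}.$$

For $n>n_0$, Lemma 2 therefore gives

$$\mathcal L\big(e^{L_{n-1}/2}\xi_{B_{n-1},d_n}\big)\le e^{\eta_n}\mathcal L\big(e^{L_{n+1}/2}\xi_{B_n,d_n}\big),\qquad \eta_n=\frac{2d_n}{B_{n-1}}+\frac{7B_{n-1}}{d_{n-1}^{1+\alpha/2}}. \tag{1}$$

The series $\sum\eta_n$ converges. Put $q_n=\exp(-\sum_{j>n}\eta_j)$ for $n\ge n_0$, so that $q_n\uparrow1$. Define on $\mathbb R^{d_n}$

$$\rho_n=q_n\,\mathcal L\big(e^{L_{n+1}/2}\xi_{B_n,d_n}\big)-q_{n-1}\,\mathcal L\big(e^{L_{n-1}/2}\xi_{B_{n-1},d_n}\big).$$

Here and below, the second term is omitted when $n=n_0$. By (1), each $\rho_n$ is a nonnegative measure, and the masses of these measures add up to one.

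We may thus draw a pair $(N,\zeta)$, independent of the processes $V_{d_n}$, with $\mathbb P(N=n,\ \zeta\in\cdot)=\rho_n$. Set

$$Z(t)=\langle\zeta,V_{d_N}(t)\rangle,\qquad R=\sqrt2\,\|\zeta\|.$$

The Hölder bound follows from Lemma 1(a). The process $Z$ is $H$-sssi conditionally on $(N,\zeta)$, hence also unconditionally. It remains to identify the law of $Z(1)$.

The map

$$\rho\longmapsto\int\mathbb P\big(\langle z,V_{d_n}(1)\rangle\in\cdot\big)\,\rho(dz)$$

is linear. By rotation invariance, it sends $\mathcal L(e^{L/2}\xi_{B,d_n})$ to $\mathcal L(e^{(L+L_n)/2}\xi_{B,1})$. Writing $\mu_n=\mathcal L(e^{(L_n+L_{n+1})/2}\xi_{B_n,1})$, we obtain

$$\mathbb P\big(N=n,\ Z(1)\in\cdot\big)=q_n\mu_n-q_{n-1}\mu_{n-1}.$$

These terms telescope, so $\mathbb P(N\le n,\ Z(1)\in\cdot)=q_n\mu_n$. As $n\to\infty$, the left side tends to the law of $Z(1)$. The right side tends weakly to $\mathcal N(0,1)$, because $q_n\to1$ and $L_n\to0$ in probability. Hence $Z(1)\sim\mathcal N(0,1)$, and the sssi property gives the laws of all increments. $\square$

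Taking $H=1/2$ and $X_i=Z(i)-Z(i-1)$ answers the question of the introduction.

**Corollary 1.** *There is a sequence satisfying Assumption G, hence with $T\equiv0$, such that*

$$\sup_{i\in\mathbb Z,\ n\ge1}\frac{|X_{i+1}+\dots+X_{i+n}|}{\sqrt n}\le R<\infty\qquad\text{a.s.}$$

Donsker's principle also fails for this sequence. Indeed, $(S_{[nt]}/\sqrt n)_t$ has the law of $(Z([nt]/n))_t$, which converges to the non-Brownian process $Z$.

**Remark 1.** Other marginals are obtained by a change of time. Let $(\sigma_i)_{i\in\mathbb Z}$ be a random walk independent of $Z$, with $\sigma_0=0$ and positive integrable steps. The sequence $X_i=Z(\sigma_i)-Z(\sigma_{i-1})$ is stationary and has $T\equiv0$. Moreover $|S_n|\le R\sqrt{\sigma_n}=O(\sqrt n)$ a.s. This covers all Gaussian scale mixtures with finite variance, such as the Laplace law and the Student laws with more than two degrees of freedom.

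## 3. Weakly dependent processes

The sequence of Corollary 1 is not ergodic, and Theorem 3(ii) below shows that it cannot be. We now use it to build weakly dependent sequences. Lipschitz constants refer to the $\ell^1$ norm.

**Definition 1** (Doukhan and Louhichi, 1999; Doukhan and Wintenberger, 2007). Consider the covariances

$$\Gamma=\operatorname{Cov}\big(g_1(X_{i_1},\dots,X_{i_u}),\,g_2(X_{j_1},\dots,X_{j_v})\big),$$

where $r\ge1$, $i_1\le\dots\le i_u<i_u+r\le j_1\le\dots\le j_v$, and $g_1,g_2$ are Lipschitz functions bounded by $1$.

- The sequence is *$\theta$-weakly dependent* if $|\Gamma|\le v\operatorname{Lip}g_2\cdot\theta_r$ always holds, with $\theta_r\to0$.
- It is *$\lambda$-weakly dependent* if $|\Gamma|\le(uv\operatorname{Lip}g_1\operatorname{Lip}g_2+u\operatorname{Lip}g_1+v\operatorname{Lip}g_2)\lambda_r$ always holds, with $\lambda_r\to0$.

These inequalities are taken as the definitions, and no representation by innovations is required. The first property implies the second. For a stationary sequence either one implies ergodicity, since bounded Lipschitz cylinder functions are dense in $\mathbb L^2$.

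Our model is a variant of a random walk in random scenery. Each site carries a stack of values read in order, a device used for instance by Diaconis and Fulton (1991).

Let $\mathbb G$ be the group of finitely supported sequences in $\mathbb Z/2\mathbb Z$, with generators $e_1,e_2,\dots$. Fix numbers $p_k>0$ with $\sum p_k\le1/2$. Let $(\varepsilon_i)_{i\in\mathbb Z}$ be i.i.d., equal to $e_k$ with probability $p_k$ and to $0$ otherwise. Define $W_0=0$ and $W_i-W_{i-1}=\varepsilon_i$. Number the visits to each site consecutively by

$$\nu_i=\#\{1\le j\le i:W_j=W_i\}\quad(i\ge1),\qquad \nu_i=-\#\{i<j\le0:W_j=W_i\}\quad(i\le0).$$

Let $(Y^c,R_c)$, $c\in\mathbb G$, be independent copies of the sequence and the constant in Corollary 1, independent of the walk. Set

$$X_i=Y^{W_i}_{\nu_i},\qquad \pi_r=\max_{c\in\mathbb G}\mathbb P(W_r=c). \tag{2}$$

Bardet *et al.* (2008) also give a version of their lemma for functions $f$ with bounded continuous derivatives up to order three. It involves the terms

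$$T_\ell(k)=k^{-\ell/2}\sum_{j=1}^k\big|\operatorname{Cov}\big(f^{(\ell)}(S_{j-1}/\sqrt k),X_j^\ell\big)\big|,\qquad\ell=1,2 .$$

The model satisfies the conditions of both versions.

**Proposition 1.** *The sequence (2) satisfies Assumption G and is $\theta$-weakly dependent with $\theta_r=\sqrt{\pi_r}$. It satisfies Donsker's invariance principle, and $T_1(k),T_2(k)\to0$ for every such $f$.*

## 4. Applications to the growth of partial sums

### 4.1 Arbitrarily slow growth

When the $p_k$ decrease quickly, the walk visits few sites, and $S_n$ is a sum of few terms of order $\sqrt n$.

**Theorem 2.** *Let $\omega_n\to\infty$, however slowly. There is a $\theta$-weakly dependent sequence satisfying Assumption G and Donsker's principle such that*

$$\frac{S_n}{\omega_n\sqrt n}\longrightarrow0\qquad\text{a.s.}$$

### 4.2 Conditions that restore the iterated logarithm

The next result shows that Theorem 2 cannot be improved, and that a polynomial rate of dependence changes the answer. Parts (i) and (ii) follow from classical arguments.

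**Theorem 3.** *Under Assumption G, the following statements hold almost surely.*

*(i) $\limsup_n|S_n|/\sqrt{2n\log\log n}\le1$.*

*(ii) If the sequence is ergodic, then $\limsup_nS_n/\sqrt n=\infty$.*

*(iii) If it is $\lambda$-weakly dependent with $\lambda_r=O(r^{-a})$ for some $a>0$, then*

$$\limsup_n\frac{S_n}{\sqrt{2n\log\log\log n}}\ge1 .$$

*(iv) If it is $\lambda$-weakly dependent with $\lambda_r=O(1/r)$, or if every pair $(S_m,S_n)$ is jointly Gaussian, then*

$$\limsup_n\frac{S_n}{\sqrt{2n\log\log n}}=1 .$$

**Corollary 2.** *For $\theta$-weakly dependent sequences satisfying Assumption G, the set of possible values of $\limsup_nS_n/\sqrt{2n\log\log n}$ is exactly $[0,1]$.*

The lower bounds (iii) and (iv) rest on a form of the usual second moment method.

**Lemma 3.** *Let $G_1,G_2,\dots$ be standard normal variables. Suppose that there are $C,c>0$ with $|\operatorname{Cov}(f(G_j),f(G_k))|\le Ce^{-c(k-j)}$ for all $j<k$ and all $1$-Lipschitz $f:\mathbb R\to[0,1]$. Then $\limsup_kG_k/\sqrt{2\log k}\ge1$ a.s.*

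**Remark 2.** For $H=1/2$, Theorem 1 cannot be extended from increments to two-dimensional marginals. Gebelein's inequality states that $|\operatorname{Cov}(f(G),f(G'))|\le|\operatorname{Corr}(G,G')|\operatorname{Var}f(G)$ for jointly Gaussian standard variables. If $Z$ has the two-dimensional marginals of Brownian motion, Lemma 3 thus applies to $G_k=2^{k/2}Z(2^{-k})$. Hence $Z$ is almost surely not $1/2$-Hölder at the origin.

We have not determined whether the triple logarithm in (iii) or the rate $1/r$ in (iv) is optimal.

## 5. Proofs

The letter $C$ denotes a constant that may change from line to line. In the first proof it depends only on $H$.

*Proof of Lemma 1.* Put $m=d/2$ and $\beta=(\log m)^2/m$. Identify $\mathbb R^d$ with $\mathbb C^m$, with orthonormal basis $(\mathbf e_l)_{l\in\mathbb Z/m\mathbb Z}$. Let

$$\varphi(u)=e^{-2Hu}\,|\exp(\mathrm ie^u)-1|^2,\qquad I=\int_{\mathbb R}\varphi(u)\,du .$$

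We have $|e^{\mathrm ix}-1|\le2\wedge|x|$ and $\varphi'(u)=-2H\varphi(u)+2e^{(1-2H)u}\sin e^u$. Hence

$$0\le\varphi(u)\le4e^{-2\alpha|u|},\qquad|\varphi'(u)|\le Ce^{|u|}. \tag{3}$$

Take independent uniform variables $U$ on $[0,m)$, $U_j$ on $[0,1]$ and $\phi_j$ on $\mathbb R/2\pi\mathbb Z$, for $j\in\mathbb Z$. With $v_j=\beta(j+U)$ and $u_j=v_j+\beta U_j$, define

$$V(t)=\sqrt{\beta/I}\;\sum_{j\in\mathbb Z}e^{-Hu_j+\mathrm i\phi_j}\big(\exp(\mathrm ie^{u_j}t)-1\big)\,\mathbf e_{j\bmod m}.$$

The series converges absolutely and locally uniformly.

Passing to $V(s+\cdot)-V(s)$ replaces $\phi_j$ by $\phi_j+e^{u_j}s$. Passing to $a^{-H}V(a\,\cdot)$ replaces $U$ by $U+\beta^{-1}\log a$. We reduce this number modulo $m$ and shift the index $j$ by the corresponding multiple of $m$, which leaves $\mathbf e_{j\bmod m}$ unchanged. Both operations map the parameter space into itself and preserve its law. Therefore $V$ is $H$-sssi. Moreover, any bound on $\|V(1)\|$ valid for all parameter values also holds for $\|V(t)-V(s)\|/|t-s|^H$.

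Write $\|V(1)\|^2=Q+Q'$, where $Q=(\beta/I)\sum_j\varphi(u_j)$ and $Q'$ collects the cross terms. Only indices that are congruent modulo $m$ contribute to $Q'$. We use (3), the inequality $|u|+|u'|\ge\frac12|u|+\frac12|u-u'|$, and $|u_{j+lm}-u_j|\ge\beta(|l|m-1)$. They give

$$|Q'|\le\frac{4\beta}I\sum_je^{-\alpha|u_j|/2}\sum_{l\ne0}e^{-\alpha\beta(|l|m-1)/2}\le Ce^{-\alpha(\log m)^2/2}\le\frac Cm .$$

Given $U$, the terms of $Q$ are independent. The intervals $[v_j,v_j+\beta]$ tile the line, so $\mathbb E(Q\mid U)=1$. By (3), the oscillation $o_j$ of $\varphi$ on the $j$-th interval satisfies

$$o_j\le C\min\big(\beta e^{|v_j|},e^{-2\alpha|v_j|}\big)\le C\beta^{\alpha/2}e^{-\alpha|v_j|}.$$

The last step takes the geometric mean with weights $\alpha/2$ and $1-\alpha/2$, and uses $\alpha\le1/2$. Consequently,

$$|Q-1|\le C\sum_j\beta o_j\le C\beta^{\alpha/2},\qquad\sum_j(\beta o_j)^2\le C\beta^{1+\alpha}.$$

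Hoeffding's inequality, applied conditionally on $U$, yields

$$\mathbb P(|Q-1|>x)\le2\exp\big(-x^2/(C\beta^{1+\alpha})\big).$$

It follows that $L^0=\log\|V(1)\|^2$ tends to zero as $d\to\infty$, uniformly in the parameters, and that $|L^0|\le2|Q-1|+2|Q'|$ for large $d$. For the norm $\|Y\|_\psi=\inf\{c>0:\mathbb Ee^{Y^2/c^2}\le2\}$, the bounds above give

$$\|L^0-\mathbb EL^0\|_\psi\le C\beta^{(1+\alpha)/2}+C/m=o\big(d^{-(1+\alpha/2)/2}\big).$$

Thus $V_d=e^{-\mathbb EL^0/2}\,V$ satisfies (a) and (b) for large $d$. $\square$

*Proof of Lemma 2.* Let $\gamma_d$ be the standard Gaussian density on $\mathbb R^d$, and write $y=\|x\|^2$. The density of $\xi_{B,d}$ is proportional to $(1-y/B)_+^{(B-d)/2}$. Differentiating its logarithm in $y$ shows that it equals $M_B\,\gamma_d(x)\,e^{-D_B(y)}$, where $M_B$ is a constant and

$$D_B(y)=\int_d^y\frac{z-d}{2(B-z)}\,dz\quad(0\le y<B),\qquad D_B(y)=\infty\quad(y\ge B).$$

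Bounding the denominator gives

$$D_B(y)\ge\frac{(y-d)^2}{4B}\quad(y\ge0),\qquad D_B(y)\le\frac{(y-d)^2}{2B}\quad(0\le y\le B/2). \tag{4}$$

For $y>B/2$ we have $(y-d)^2/(2B)\ge B/32\ge1$. So $1\wedge D_B(y)\le(y-d)^2/(2B)$ for all $y\ge 0$. If $\chi$ is chi-squared with $d$ degrees of freedom, then

$$1\ge M_B^{-1}=\mathbb Ee^{-D_B(\chi)}\ge1-\frac{\operatorname{Var}\chi}{2B}=1-\frac dB .$$

Hence $1\le M_B\le e^{2d/B}$. The same statements hold with $16B$ in place of $B$.

By a change of variables, $e^{L/2}\xi_{B,d}$ has density $M_B\,\gamma_d(x)\,\mathbb Ee^{F_B(y,L)}$, where

$$F_B(y,\ell)=-\frac{d\ell}2+\frac y2(1-e^{-\ell})-D_B(ye^{-\ell}).$$

This density vanishes for $y>2B$, so we may assume $y\le2B$. For $|\ell|\le\log2$,

$$\ell-\ell^2\le1-e^{-\ell}\le\ell,\qquad|ye^{-\ell}-y|\le4B|\ell| .$$

The second inequality implies

$$\tfrac12(y-d)^2-16B^2\ell^2\le(ye^{-\ell}-d)^2\le2(y-d)^2+32B^2\ell^2 .$$

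By the first part of (4),

$$F_B(y,\ell)\le\frac\ell2(y-d)-\frac{(y-d)^2}{8B}+4B\ell^2\le-\frac{(y-d)^2}{16B}+5B\ell^2. \tag{5}$$

Since $ye^{-\ell}\le4B$, the second part of (4) applies to $D_{16B}$ and gives

$$F_{16B}(y,\ell)\ge\frac\ell2(y-d)-\frac{(y-d)^2}{16B}-2B\ell^2. \tag{6}$$

Put $w(x)=\gamma_d(x)\exp(-(y-d)^2/(16B))$. By (5), the density of $e^{L/2}\xi_{B,d}$ is at most $w(x)\,e^{2d/B}\,\mathbb Ee^{5BL^2}$. By (6), Jensen's inequality and $\mathbb EL'=0$, the density of $e^{L'/2}\xi_{16B,d}$ is at least $w(x)\exp(-2B\,\mathbb EL'^2)$. The ratio of these bounds is $e^\eta$. $\square$

*Proof of Proposition 1.* **Assumption G.** The level sets of $W$ form a stationary random partition of $\mathbb Z$. Given the walk, distinct classes carry independent strings of consecutive terms of a stationary sequence. The conditional law of $X$ thus depends only on the partition, and does so equivariantly under shifts. Hence $X$ is stationary. With $N_c(n)=\#\{1\le i\le n:W_i=c\}$, we have

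$$S_n=\sum_{c\in\mathbb G}\big(Y^c_1+\dots+Y^c_{N_c(n)}\big). \tag{7}$$

Given the walk, the summands are independent with laws $\mathcal N(0,N_c(n))$. So $S_n\sim\mathcal N(0,n)$.

**Weak dependence.** The sequence $\pi_r$ is nonincreasing. The first $k$ coordinates of $W$ form an irreducible aperiodic walk on $(\mathbb Z/2\mathbb Z)^k$, so $\lim\pi_r\le2^{-k}$ for every $k$. Thus $\pi_r\to0$.

In Definition 1 we may take $i_u=0$. Write $\mathbf Y=(Y^c)_c$. The variable $g_1(\cdots)$ depends only on $\mathbf Y$ and $(\varepsilon_i)_{i\le0}$, while $g_2(\cdots)$ depends only on $\mathbf Y$ and $(\varepsilon_i)_{i\ge1}$. With $\Phi=\mathbb E(g_2(\cdots)\mid\mathbf Y)$, it follows that

$$|\Gamma|=|\operatorname{Cov}(g_1(\cdots),\Phi)|\le(\operatorname{Var}\Phi)^{1/2}.$$

Let $\Phi^{(c)}$ be obtained by replacing $Y^c$ with an independent copy $\tilde Y^c$. Then

$$|\Phi-\Phi^{(c)}|\le\operatorname{Lip}g_2\sum_{l=1}^v\sum_{q\ge1}\mathbb P(W_{j_l}=c,\ \nu_{j_l}=q)\,|Y^c_q-\tilde Y^c_q|,$$

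and $\|Y^c_q-\tilde Y^c_q\|_2=\sqrt2$. The Efron–Stein inequality (Steele, 1986), extended to countably many variables by martingale convergence, gives

$$\operatorname{Var}\Phi\le\frac12\sum_c\|\Phi-\Phi^{(c)}\|_2^2\le(\operatorname{Lip}g_2)^2\sum_c\Big(\sum_{l=1}^v\mathbb P(W_{j_l}=c)\Big)^2\le(v\operatorname{Lip}g_2)^2\,\pi_r .$$

**Donsker's principle.** Tightness follows from $\mathbb E(S_n-S_m)^4=3(n-m)^2$ and Kolmogorov's criterion. Let $h$ be a step function on $[0,1]$ with $p$ steps and $|h|\le1$. Group the terms by site to write $n^{-1/2}\sum_{i\le n}h(i/n)X_i=\sum_cU_c$.

Given the walk, the $U_c$ are independent and centred. The terms of each $Y^c$ are uncorrelated, so the total conditional variance is $n^{-1}\sum_ih(i/n)^2$, which tends to $\int_0^1h^2$. Each $U_c$ is a sum of at most $p$ conditionally Gaussian terms of variance at most $N_c(n)/n$. Hence

$$\mathbb E\sum_cU_c^4\le\frac{3p^4}{n^2}\,\mathbb E\sum_cN_c(n)^2\le\frac{3p^4}{n^2}\sum_{i,j\le n}\pi_{|i-j|}\longrightarrow0 .$$

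Lyapunov's theorem, applied conditionally on the walk, gives the limit $\mathcal N(0,\int h^2)$. This identifies the finite-dimensional limits.

**The terms $T_1$ and $T_2$.** Put $c_j=\mathbb E[f''(S_{j-1}/\sqrt k)(X_j^2-1)]$. By stationarity, for $l\ge1$,

$$c_j=\mathbb E\big[f''\big((S_{j-1+l}-S_l)/\sqrt k\big)(X_{j+l}^2-1)\big].$$

Also $\|S_{j-1+l}-S_l-S_{j-1}\|_2\le2\sqrt l$. Averaging over $l\le\Lambda$ yields

$$T_2(k)\le\max_{j\le k}|c_j|\le\|f''\|_\infty\,\mathbb E\Big|\frac1\Lambda\sum_{l=1}^\Lambda X_l^2-1\Big|+C\sqrt{\Lambda/k}.$$

Let $k\to\infty$ and then $\Lambda\to\infty$. The ergodic theorem gives $T_2(k)\to0$.

Finally, let $X^*$ be a standard normal variable independent of $X$. Then $S_{j-1}+X_j$ and $S_{j-1}+X^*$ have the same law. Comparing the two Taylor expansions of $f$ gives, uniformly in $j$,

$$k^{-1/2}\,\mathbb E\big[f'(S_{j-1}/\sqrt k)X_j\big]+\frac{c_j}{2k}=O(k^{-3/2}).$$

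So $T_1(k)\le\frac12T_2(k)+O(k^{-1/2})\to0$. $\square$

*Proof of Theorem 2.* Let $\mathbb G_k$ be the finite subgroup generated by $e_1,\dots,e_k$, and put $Q_k=\sum_{c\in\mathbb G_k}R_c$. The law of $Q_k$ does not depend on $(p_l)$. Choose successively:

- numbers $b_k>0$ with $\mathbb P(Q_k>b_k)\le2^{-k}$;
- integers $1\le n_1<n_2<\cdots$ with $\omega_n\ge kb_k$ for all $n\ge n_k$;
- the probabilities $p_k=4^{-k}/n_k$.

The probability that the walk leaves $\mathbb G_k$ at one of the times $1,\dots,n_{k+1}$ is at most $n_{k+1}\sum_{l>k}p_l\le4^{-k}$. By the Borel–Cantelli lemma, almost surely for all large $k$, the walk stays in $\mathbb G_k$ up to time $n_{k+1}$ and $Q_k\le b_k$. For $n_k\le n<n_{k+1}$, formula (7) and Corollary 1 then give

$$|S_n|\le Q_k\sqrt n\le\omega_n\sqrt n/k .$$

The other assertions are contained in Proposition 1. $\square$

*Proof of Lemma 3.* Fix $b\in(0,1)$. For a large integer $K$, let $x_K=\sqrt{2b\log K}$ and $f(x)=1\wedge(x-x_K)_+$. Let $\Sigma_K$ be the sum of $f(G_k)$ over the multiples $k$ of $\lceil\log^2K\rceil$ in $[K,2K]$.

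Since $\mathbb Ef(G_k)\ge\mathbb P(G_1\ge x_K+1)=K^{-b-o(1)}$, we have $\mathbb E\Sigma_K\to\infty$. Moreover,

$$\operatorname{Var}\Sigma_K\le\mathbb E\Sigma_K+CK^2e^{-c\log^2K}.$$

Chebyshev's inequality gives $\mathbb P(\Sigma_K>0)\to1$. By Fatou's lemma, almost surely $\max_{K\le k\le2K}G_k>x_K$ for infinitely many $K$. Now let $b\uparrow1$. $\square$

*Proof of Theorem 3.* **(i)** The $\mathbb L^p$ norm of a standard normal variable is at most $\sqrt p$. For $p\ge4$, a decomposition into dyadic blocks therefore gives

$$\Big\|\max_{i\le2^q}|S_{m+i}-S_m|\Big\|_p\le\sum_{s=0}^q2^{(q-s)/p}\,2^{s/2}\sqrt p\le C\sqrt{p\,2^q}.$$

Fix $\epsilon>0$, and take $n_k=\lceil(1+\epsilon)^k\rceil$ and $p=2\log k$. By Markov's inequality, for large $k$ and with an absolute constant $C$,

$$\mathbb P\Big(\max_{n_k\le n\le n_{k+1}}|S_n-S_{n_k}|>C\sqrt{\epsilon n_k\log k}\Big)\le k^{-2}.$$

Also $\mathbb P(|S_{n_k}|>\sqrt{2(1+\epsilon)n_k\log k})\le2k^{-1-\epsilon}$. By the Borel–Cantelli lemma, the upper limit is at most $\sqrt{1+\epsilon}+C\sqrt\epsilon$. Let $\epsilon\downarrow0$.

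**(ii)** The variable $\limsup_nS_n/\sqrt n$ is shift invariant, hence constant. By Fatou's lemma, for every $x$ it is at least $x$ with probability at least $\mathbb P(X_0\ge x)>0$. So the constant is $+\infty$.

For the last two parts, let $f:\mathbb R\to[0,1]$ be $1$-Lipschitz. For $m<n$, put

$$\Gamma_{m,n}=\operatorname{Cov}\big(f(S_m/\sqrt m),f(S_n/\sqrt n)\big).$$

**(iii)** We may assume $a<1$. Let $F_l=f((S_{l+m}-S_l)/\sqrt m)$. For $l>m$, weak dependence gives $|\operatorname{Cov}(F_0,F_l)|\le3m\lambda_{l-m}$. Hence $\bar F=\Lambda^{-1}\sum_{l=1}^\Lambda F_l$ satisfies $\operatorname{Var}\bar F\le Cm\Lambda^{-a}$.

By stationarity, $\Gamma_{m,n}=\operatorname{Cov}(F_l,f((S_{l+n}-S_l)/\sqrt n))$. This differs from $\operatorname{Cov}(F_l,f(S_n/\sqrt n))$ by at most $2\sqrt{l/n}$. Averaging over $l$, we get

$$|\Gamma_{m,n}|\le C\sqrt{m\Lambda^{-a}}+2\sqrt{\Lambda/n}.$$

With $\Lambda=\lceil\sqrt n\rceil$, this is at most $Cn^{-a/8}$ whenever $m\le n^{a/4}$. Take $b=\lceil4/a\rceil$ and $n_k=2^{b^k}$. Then Lemma 3 applies to $G_k=S_{n_k}/\sqrt{n_k}$, and the claim follows because $\log\log\log n_k\sim\log k$.

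**(iv)** Suppose first that $\lambda_r=O(1/r)$. Replacing $S_n$ by $S_n-S_{m+r}$ and applying weak dependence, we find

$$|\Gamma_{m,n}|\le3\sqrt{mn}\,\lambda_r+\sqrt{(m+r)/n}.$$

This bound is trivially true when $m+r\ge n$. The choice $r=\lceil m^{1/4}n^{3/4}\rceil$ gives $|\Gamma_{m,n}|\le C(m/n)^{1/8}$.

If instead the pairs $(S_m,S_n)$ are Gaussian, Gebelein's inequality gives $|\Gamma_{m,n}|\le\sqrt{m/n}$.

In both cases Lemma 3 applies to $G_k=2^{-k/2}S_{2^k}$. Together with (i), this proves the claim. $\square$

*Proof of Corollary 2.* By ergodicity the upper limit is constant, and by Theorem 3(i) and (ii) it lies in $[0,1]$.

Conversely, let $X$ be given by Theorem 2 with $\omega_n=\sqrt{\log\log n}$ for large $n$. Let $(X_i^*)$ be an independent i.i.d. standard normal sequence. For $c\in[0,1]$, the sequence $\sqrt{1-c^2}\,X_i+cX_i^*$ satisfies Assumption G. Integrating out the $X_i^*$ in $g_1$ and $g_2$ shows that it is $\theta$-weakly dependent. By the classical L.I.L. for $(X_i^*)$, its upper limit equals $c$. $\square$
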